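# Counterfactual Dialogues in Abstract Argumentation: Reachability, Girth and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual of a labelling of an Argumentation Framework (AF) is a closest labelling that changes the status of a goal argument. A user who dislikes the answer can object again. We ask whether such a dialogue, with one goal per round, can lead to the labelling that the user wants.

For symmetric AFs without self-attacks, the answer has a sharp threshold in the girth. If there is no cycle of length four, then under stable, preferred and semi-stable semantics the user can obtain any labelling from any other. This takes at most one round per argument, however ties among counterfactuals are broken. At girth four, reaching a given labelling is PSPACE-complete, forcing it against adversarial tie-breaking is EXPTIME-complete, and shortest dialogues can be exponentially long. These lower bounds also hold under complete semantics, and even for AFs that are simultaneously symmetric, bipartite and of bounded bandwidth.

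## 1 Introduction

An Argumentation Framework (AF) describes a dispute by a directed graph of arguments and attacks [Dung 1995]. Most semantics admit several labellings of the arguments, so a system that proposes one of them must expect objections. Alfano, Greco, Parisi and Trubitsyna [2024] formalized the reply to an objection as a *counterfactual*: a labelling that changes the status of the contested argument and as few other labels as possible. Their illustration is a chef who answers a customer's complaint with the most similar menu that resolves it. They placed the associated reasoning problems in the first levels of the polynomial hierarchy, and observed that the counterfactual relation is not symmetric.

Their analysis concerns one objection. The customer may also complain about the second menu, and about the third. Every complaint is honoured, so one might expect a patient customer to end up with any menu she likes. This is false.

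**Example 1.** A restaurant has five dishes and five wines, and each dish tolerates only its own wine. Thus $\mathtt{dish}_i$ and $\mathtt{wine}_j$ attack each other whenever $i\neq j$. There are seven stable extensions: the five pairings $\{\mathtt{dish}_i,\mathtt{wine}_i\}$, the set of all dishes, and the set of all wines.

A customer wants all the dishes and no wine, and the chef starts with a pairing. Whichever item she asks to add or remove, another pairing satisfies her by changing four labels. The menu she wants changes five. She is therefore offered pairings forever. □

In this example a legitimate solution stays hidden from the user, although every answer is correct. We study when this can happen and how hard it is to detect. A target labelling is *reachable* if some sequence of objections and answers leads to it. It is *forceable* if the user can obtain it however the system chooses among equally close answers.

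**Contributions.** Throughout, symmetric AFs have no self-attacks, and $n$ is the number of arguments.

- In symmetric AFs without 4-cycles, under stable, preferred and semi-stable semantics, every labelling is forceable from every other within $n$ rounds. The strategy runs in polynomial time and only objects to labels that differ from the target (Theorem 1).
- In symmetric AFs of girth at least five, under complete semantics, every labelling is reachable from every stable one within $2n$ rounds (Theorem 2).
- Under all four semantics, reachability is PSPACE-complete and forceability is EXPTIME-complete. Hardness holds for symmetric bipartite AFs of bounded bandwidth, although each of these three restrictions alone makes classical acceptance tractable (Theorem 3).
- In the same class, PSPACE-hardness does not depend on how ties are broken, and $2^{\Omega(n)}$ rounds may be necessary (Theorem 4).
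- Symmetry is essential to the positive results. Without it, both problems remain hard at arbitrarily large girth (Proposition 2).

The difficulty in the lower bounds is that a symmetric AF cannot refuse a request. Every argument belongs to a stable extension, so the user can tamper with any part of any gadget. We turn Example 1 into a fuse that records tampering and cannot be restored, even by requests aimed at the fuse itself.

## 2 Preliminaries

### 2.1 Complexity Classes

PSPACE and EXPTIME are the classes of problems decidable in polynomial space and in time $2^{n^{O(1)}}$, respectively. We use two classical facts. Nondeterministic polynomial space equals PSPACE [Savitch 1970], and alternating polynomial space equals EXPTIME [Chandra et al. 1981].

### 2.2 Argumentation Framework

An AF is a finite directed graph $\Lambda=\langle A,R\rangle$. A labelling $\mathcal L:A\to\{\mathbf{in},\mathbf{out},\mathbf{und}\}$ is *complete* ($\mathtt{co}$) if, for every argument $a$:

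- $\mathcal L(a)=\mathbf{in}$ iff all attackers of $a$ are $\mathbf{out}$;
- $\mathcal L(a)=\mathbf{out}$ iff some attacker of $a$ is $\mathbf{in}$.

A complete labelling is *stable* ($\mathtt{st}$) if no argument is $\mathbf{und}$. It is *preferred* ($\mathtt{pr}$) if its set of $\mathbf{in}$ arguments is inclusion-maximal among complete labellings, and *semi-stable* ($\mathtt{sst}$) if its set of $\mathbf{und}$ arguments is inclusion-minimal. The symbol $\sigma$ ranges over these four semantics. A stable labelling is a $\sigma$-labelling for each of them.

A complete labelling is determined by its *extension*, the set of its $\mathbf{in}$ (accepted) arguments, and we identify the two. The distance $\delta(\mathcal L,\mathcal L')$ is the number of arguments whose labels differ. For stable extensions, $\delta(S,S')=|S\mathbin{\triangle}S'|$.

**Definition 1 (Counterfactual [Alfano et al. 2024]).** Let $\mathcal L$ be a $\sigma$-labelling and $g\in A$. Among the $\sigma$-labellings $\mathcal L'$ with $\mathcal L'(g)\ne\mathcal L(g)$, those minimizing $\delta(\mathcal L,\mathcal L')$ form the set $\mathcal{CF}^\sigma(g,\mathcal L)$.

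Graph terminology refers to the underlying undirected graph. We write $N(\cdot)$ and $N[\cdot]$ for open and closed neighbourhoods. Cycles need not be induced, and the *girth* is the length of a shortest cycle (infinite for forests). The *bandwidth* is at most $\beta$ if the vertices can be listed so that adjacent ones are at most $\beta$ positions apart. Bounded bandwidth implies bounded degree and bounded treewidth.

An AF is *symmetric* if $R$ is symmetric and irreflexive. We treat such an AF as a simple graph. Its stable, preferred and semi-stable extensions all coincide with its maximal independent sets (see [Coste-Marquis et al. 2005]). Directly from the definition, its complete extensions are the independent sets $S$ such that
$$U(S)=A\setminus N[S]$$
induces a graph without isolated vertices. Here $U(S)$ is the set of undecided arguments.

## 3 Counterfactual Dialogues

In each round the user objects to the status of one goal argument, and the system answers with a counterfactual of its current proposal.

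**Definition 2 (Dialogue).** A *$\sigma$-dialogue* with $k$ rounds is a sequence $\mathcal L_0,\dots,\mathcal L_k$ of $\sigma$-labellings such that, for each $i<k$, we have $\mathcal L_{i+1}\in\mathcal{CF}^\sigma(g_i,\mathcal L_i)$ for some goal $g_i$. In this case $\mathcal L_k$ is *reachable* from $\mathcal L_0$.

**Definition 3 (Forcing).** A $\sigma$-labelling $\mathcal T$ is *forceable* from itself within any number of rounds. It is forceable from $\mathcal L$ within $k+1$ rounds if, for some goal $g$, the set $\mathcal{CF}^\sigma(g,\mathcal L)$ is nonempty and $\mathcal T$ is forceable within $k$ rounds from each of its members. It is forceable if this holds for some number of rounds.

A forceable labelling is reachable. If $\mathcal T$ is not forceable from $\mathcal L$, then every goal that has an answer has one from which $\mathcal T$ is still not forceable.

**Definition 4 (CF-Reachability and CF-Forcing Problems).** Given an AF and two $\sigma$-labellings $\mathcal L$ and $\mathcal T$, the problem $\mathsf{CF\text{-}RE}^\sigma$ asks whether $\mathcal T$ is reachable from $\mathcal L$. The problem $\mathsf{CF\text{-}FO}^\sigma$ asks whether it is forceable.

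**Proposition 1.** *$\mathsf{CF\text{-}RE}^\sigma$ is in PSPACE and $\mathsf{CF\text{-}FO}^\sigma$ is in EXPTIME.*

*Proof.* Whether $\mathcal L'\in\mathcal{CF}^\sigma(g,\mathcal L)$ can be decided in polynomial space by enumerating labellings. For reachability, guess a dialogue one round at a time. For forcing, list the at most $3^n$ labellings with their counterfactuals, and apply Definition 3 until no further labelling is added. ∎

Table 1 collects the results of the next two sections.

| Problem | Semantics | Symmetric, girth $\ge5$ | Symmetric, bipartite, bounded bandwidth | All AFs |
|---|---|---|---|---|
| $\mathsf{CF\text{-}RE}$ | $\mathtt{st},\mathtt{pr},\mathtt{sst}$ | always yes | PSPACE-c | PSPACE-c |
| $\mathsf{CF\text{-}RE}$ | $\mathtt{co}$ | always yes from a stable labelling | PSPACE-c | PSPACE-c |
| $\mathsf{CF\text{-}FO}$ | $\mathtt{st},\mathtt{pr},\mathtt{sst}$ | always yes | EXPTIME-c | EXPTIME-c |
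| $\mathsf{CF\text{-}FO}$ | $\mathtt{co}$ | can fail; complexity open | EXPTIME-c | EXPTIME-c |

*Table 1: Dialogue problems. The suffix "-c" stands for "-complete".*

## 4 Symmetric AFs without 4-Cycles

The obvious strategy is to ask for the missing arguments of the target one at a time. Even without 4-cycles, this can undo earlier progress.

**Example 2.** Take the symmetric AF with edges $gs_i$, $s_iw_i$ and $w_iv$ for $i=1,2,3$, together with the edge $vu$. It has girth six. Let $S=\{s_1,s_2,s_3,u\}$ and $T=\{g,w_1,w_2,w_3,u\}$. The stable extensions containing $g$ are $T$, at distance 7 from $S$, and $\{g,v\}$, at distance 6. Asking for $g$ therefore loses the target argument $u$. □

We identify two kinds of objection whose answers are under control. For an independent set $S$ and $s\in S$, the set of *private neighbours* of $s$ is
$$P_S(s)=\{w\mid N(w)\cap S=\{s\}\}.$$
In a graph without 4-cycles, two distinct vertices have at most one common neighbour.

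**Lemma 1.** *Let $S$ be a stable extension of a symmetric AF without 4-cycles, and let $s\in S$ have $P_S(s)\neq\emptyset$. Then $\mathcal{CF}^{\mathtt{st}}(s,S)$ consists of the sets $(S\setminus\{s\})\cup I$, where $I$ is a maximal independent subset of $P_S(s)$.*

*Proof.* Put $P=P_S(s)$. Each set of the stated form is independent. It is also dominating: $I$ dominates $P\cup\{s\}$, and $S\setminus\{s\}$ dominates everything else.

Every vertex other than $s$ has at most one neighbour in $P$. Hence the components of the graph induced by $P$ are single vertices and single edges. If there are $c$ components, every $I$ has size $c$, so all the stated sets are at distance $1+c$ from $S$.

Let $S'$ be any stable extension without $s$. For each component $C$, choose $w_C\in C$ and $v_C\in S'\cap N[w_C]$. Then $v_C\notin S$, because $N[w_C]\cap S=\{s\}$. The vertices $v_C$ are distinct: for $C\ne C'$, the vertices $w_C$ and $w_{C'}$ are non-adjacent and their only common neighbour is $s$.

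Thus $\delta(S,S')\ge1+c$, and equality requires $S\setminus S'=\{s\}$. In that case $S'\setminus S\subseteq P$, and maximality of $S'$ makes $S'\setminus S$ a maximal independent subset of $P$. ∎

**Lemma 2.** *Let $S$ be a stable extension of a symmetric AF without 4-cycles, and let $g\notin S$. If $P_S(s)\subseteq N[g]$ for every $s\in S\cap N(g)$, then the only member of $\mathcal{CF}^{\mathtt{st}}(g,S)$ is $S'=(S\setminus N(g))\cup\{g\}$.*

*Proof.* The set $S'$ is independent. Suppose that it does not dominate a vertex $w$. Then $w\notin S\cup N[g]$, and the nonempty set $N(w)\cap S$ is contained in $N(g)$. Since $w$ and $g$ have at most one common neighbour, $w$ is a private neighbour of some $s\in S\cap N(g)$. This contradicts the hypothesis, so $S'$ is stable.

Every stable extension containing $g$ differs from $S$ on $g$ and on all of $S\cap N(g)$. The set $S'$ is the only one that differs nowhere else. ∎

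Say that $s$ *blocks* $g$ in $S$ if $s\in S\cap N(g)$ and $P_S(s)\not\subseteq N[g]$. Algorithm 1 removes the blockers before asking for $g$.

> **Algorithm 1** Steer$(\Lambda,S,T)$
>
> **Input:** a symmetric AF $\Lambda$ without 4-cycles, and stable extensions $S$ and $T$.
>
> While $S\ne T$, perform the following *phase*.
>
> 1. Choose $g\in T\setminus S$.
> 2. While some $s$ blocks $g$ in $S$, object to $s$ and replace $S$ by the answer.
> 3. If $g\notin S$, object to $g$ and replace $S$ by the answer.

In Example 2, the algorithm with this choice of $g$ objects to $s_1,s_2,s_3$, and the third answer is $T$.

**Theorem 1.** *Let $\Lambda$ be a symmetric AF without 4-cycles and let $\sigma\in\{\mathtt{st},\mathtt{pr},\mathtt{sst}\}$. Algorithm 1 forces any $\sigma$-labelling from any other within $n$ rounds. Each goal is computed in polynomial time, and its current label differs from its label in the target.*

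*Proof.* The three semantics coincide. Distinct stable extensions are incomparable, so Step 1 is possible. Lemma 1 describes the answers in Step 2, and Lemma 2 describes the answer in Step 3. In both cases only neighbours of $g$ leave $S$, and these are not in $T$. Hence an accepted member of $T$ stays accepted. Every goal lies in $S\setminus T$ or in $T\setminus S$, and is clearly computable in polynomial time.

We claim that an objection to a blocker $s$ creates no new blocker. Let $S'$ be the answer, so that $S\setminus S'=\{s\}$. Suppose that $u$ blocks $g$ in $S'$, and take $x\in P_{S'}(u)\setminus N[g]$. Then $u\neq s$ and $x\neq s$. Also $x\notin S$, because $x\notin S'$. The vertex $x$ is not adjacent to $s$, since otherwise $g,s,x,u$ would be a 4-cycle. Therefore
$$\emptyset\ne N(x)\cap S\subseteq N(x)\cap S'=\{u\}.$$
So $u$ already blocked $g$ in $S$, which proves the claim.

Consequently, the phase for $g$ uses each vertex of $N[g]$ as a goal at most once, and it ends with $g$ accepted. From then on, $S$ agrees with $T$ on all of $N[g]$, so none of these vertices is a goal again. Each argument is thus a goal at most once, and the algorithm reaches $T$ within $n$ rounds. ∎

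The bound is tight up to a factor of two, since a perfect matching needs $n/2$ rounds between complementary extensions.

Under complete semantics, undecided labels give the system further answers. Excluding triangles as well keeps enough control over them.

**Theorem 2.** *In a symmetric AF of girth at least five, every complete labelling is reachable from every stable labelling by a $\mathtt{co}$-dialogue with at most $2n$ rounds.*

*Proof.* We first give two lower bounds for complete extensions $S$ and $S'$.

(a) *If $s\in S\setminus S'$, then $\delta(S,S')\ge1+|P_S(s)|$.* Let $w\in P_S(s)$. If $w$ is not $\mathbf{out}$ in $S'$, put $v_w=w$. Otherwise let $v_w$ be a neighbour of $w$ in $S'$, and note that $v_w\notin S$. In both cases $v_w\neq s$ and the label of $v_w$ changes. The vertices $v_w$ are distinct because there are no triangles or 4-cycles.

(b) *If $g$ is $\mathbf{out}$ in $S$ but not in $S'$, then $\delta(S,S')\ge1+|S\cap N(g)|$.* Indeed, no neighbour of $g$ belongs to $S'$.

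Without triangles, $P_S(s)$ is independent. So the answers in Lemmas 1 and 2 attain (a) and (b), and every dialogue produced by Algorithm 1 is also a $\mathtt{co}$-dialogue. Given a complete extension $T$, we can therefore reach a maximal independent set containing $T$ within $n$ rounds.

It remains to show that every complete extension $S\supsetneq T$ has a counterfactual $S'$ with $T\subseteq S'\subsetneq S$. At most $n$ such rounds lead to $T$.

Suppose first that some $s\in S\setminus T$ has a private neighbour, and put $S'=S\setminus\{s\}$. Then $U(S')=U(S)\cup\{s\}\cup P_S(s)$ has no isolated vertex. So $S'$ is complete, and by (a) it is a counterfactual for the goal $s$.

Otherwise, take any $s\in S\setminus T$. It lies in $U(T)$, so it has a neighbour $g\in U(T)$. The set $K=S\cap N(g)$ is nonempty and disjoint from $T$. Put $S'=S\setminus K$. A vertex $w\ne g$ with $\emptyset\neq N(w)\cap S\subseteq K$ would have exactly one neighbour in $K$, and would be a private neighbour of it. No such vertex exists, so $U(S')=U(S)\cup K\cup\{g\}$. This set has no isolated vertex. So $S'$ is complete, and by (b) it is a counterfactual for the goal $g$. ∎

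## 5 Symmetric AFs of Girth Four

Once 4-cycles are allowed, the upper bounds of Proposition 1 are attained.

**Theorem 3.** *For each $\sigma\in\{\mathtt{co},\mathtt{st},\mathtt{pr},\mathtt{sst}\}$:*

- *$\mathsf{CF\text{-}RE}^\sigma$ is PSPACE-complete;*
- *$\mathsf{CF\text{-}FO}^\sigma$ is EXPTIME-complete.*

*Hardness holds for symmetric bipartite AFs whose bandwidth is bounded by an absolute constant, with stable initial and target labellings.*

**Theorem 4.** *For the same semantics and under the same restrictions:*

- *it is PSPACE-hard to distinguish instances whose target is forceable from instances whose target is not reachable;*
- *there are arbitrarily large instances whose target is forceable, but where every dialogue reaching it has $2^{\Omega(n)}$ rounds.*

By the first item, no rule for breaking ties removes the hardness. We prove the two theorems together.

### 5.1 From Objections to Requests

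A *request* is an objection, under stable semantics, to an argument that is currently $\mathbf{out}$. We speak of reaching or forcing *by requests* when only these objections are allowed. The following construction handles all four semantics, all other objections, and bipartiteness at once.

Let $G$ be a graph of maximum degree $d$, and put $W=2d^2+6$. The bipartite graph $G^\circ$ has the vertices $(v,j,\varepsilon)$, where $v\in V(G)$, $1\le j\le W$ and $\varepsilon\in\{+,-\}$. Its edges are given by
$$(v,j,+)\sim(v',j',-)\quad\text{iff}\quad vv'\in E(G),\ \text{ or }\ v=v'\text{ and }j\ne j'.$$
For a stable extension $S$ of $G$ and a map $f:S\to\{1,\dots,W\}$, put
$$S^f=\{(v,f(v),+),\,(v,f(v),-)\mid v\in S\}.$$
These sets are independent and dominating in $G^\circ$, hence stable. We call them *regular*. Their distances are
$$\delta(S^f,T^h)=2\,|S\mathbin{\triangle}T|+4\,|\{v\in S\cap T\mid f(v)\ne h(v)\}|.\tag{1}$$

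**Lemma 3.** *Under each of the four semantics, $T^h$ is reachable (resp., forceable) from $S^f$ in $G^\circ$ iff $T$ is reachable (resp., forceable) from $S$ by requests in $G$. A dialogue from $S^f$ to $T^h$ with $k$ rounds yields a dialogue from $S$ to $T$ with at most $k$ requests.*

*Proof.* Call each set $\{(v,j,\varepsilon)\mid 1\le j\le W\}$ a *row*. We first show that a complete labelling with an $\mathbf{out}$ argument in every row is regular.

Suppose that $(v,j,\varepsilon)$ is not $\mathbf{out}$. Another member of its row is $\mathbf{out}$, and so has an accepted neighbour. That neighbour is not adjacent to $(v,j,\varepsilon)$, so it must be $(v,j,-\varepsilon)$. The same reasoning applied to $(v,j,-\varepsilon)$ shows that $(v,j,\varepsilon)$ is accepted too. All other copies of $v$ are then $\mathbf{out}$. Thus, for each $v$, either all copies are $\mathbf{out}$, or one matching pair is $\mathbf{in}$ and the rest are $\mathbf{out}$. The vertices of the second kind form an independent dominating set of $G$, so the labelling is regular.

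A regular labelling has at least $W-1$ arguments labelled $\mathbf{out}$ in every row. Hence every non-regular complete labelling is at distance at least $W-1$ from every regular one.

A request for $v$ in $G$ can be met with at most $d^2+1$ changes. To see this, insert $v$, delete its neighbours, and extend greedily to a maximal independent set. Only vertices within distance two of $v$ are affected.

Now consider the goal $(v,j,\varepsilon)$ at $S^f$. By (1), the closest regular labellings that change its status are as follows.

1. If $v\notin S$, they are the sets $Q^{f'}$ where $Q\in\mathcal{CF}^{\mathtt{st}}(v,S)$, $f'(v)=j$, and $f'$ agrees with $f$ on $S\cap Q$. Their distance from $S^f$ is at most $2d^2+2$.
2. If $v\in S$ and $j\ne f(v)$, there is exactly one. It changes $f(v)$ to $j$ and is at distance 4.
3. If $v\in S$ and $j=f(v)$, they are at distance 4. They include those that change only $f(v)$. Any other has the form $Q^{f'}$ with $Q=(S\setminus\{v\})\cup\{u\}$. In that case $Q\in\mathcal{CF}^{\mathtt{st}}(u,S)$, since distinct stable extensions differ in at least two arguments.

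All these distances are smaller than $W-1$. So the list gives exactly the counterfactuals under each of the four semantics.

Every round in $G^\circ$ therefore either leaves $S$ unchanged or answers a request in $G$. This gives the forward implication for reachability and the bound on the length. Conversely, a dialogue or forcing strategy in $G$ lifts by case 1 to one that ends in some $T^{f'}$. Case 2 then forces $T^h$.

Finally, suppose that $T$ is not forceable from $S$ by requests. The system preserves this property by choosing a suitable $Q$ in case 1 and keeping $S$ in cases 2 and 3. So $T^h$ is not forceable. ∎

If $G$ has bandwidth at most $\beta$, then $d\le2\beta$. Listing the copies of each vertex consecutively shows that $G^\circ$ has bandwidth at most $2W(\beta+1)$.

### 5.2 Encoding a Machine

Fix a one-tape alternating Turing machine running in polynomial space, and an input for which it is given $m\geq2$ cells. We make the following standard assumptions:

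- the head moves at every step and stays within the $m$ cells;
- there is one accepting configuration, and all other halting configurations reject;
- for each universal state and scanned symbol there is at least one transition, and all these transitions move in the same direction.

For the last assumption, the machine can branch while stepping right, step back, and then perform the chosen transition.

A configuration is a word $\omega\in\Gamma^m$ with exactly one *head symbol*, which records the state and the scanned symbol. Let $\omega^{\mathrm{init}}$ and $\omega^{\mathrm{acc}}$ be the initial and accepting configurations. For $\gamma\in\Gamma^2$, let $\omega[i\leftarrow\gamma]$ be the result of writing $\gamma$ at positions $i,i+1$.

The machine is described by a fixed finite set of *rules* $r=(\alpha_r,O_r)$, where $\alpha_r\in\Gamma^2$ and $\emptyset\ne O_r\subseteq\Gamma^2$. Here $\alpha_r$ is the content of the two cells involved in a step, and $O_r$ is the set of outcomes. Each existential transition gives rules with a single outcome. For a universal state, $O_r$ collects the outcomes of all transitions. The word $\alpha_r$ and each member of $O_r$ contain exactly one head symbol. Since the head moves, $\alpha_r\notin O_r$.

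The *winning* configurations form the least set that contains $\omega^{\mathrm{acc}}$ and has the following closure property: if $\omega_i\omega_{i+1}=\alpha_r$ and $\omega[i\leftarrow\gamma]$ is winning for all $\gamma\in O_r$, then $\omega$ is winning. The machine accepts iff $\omega^{\mathrm{init}}$ is winning. For a deterministic machine, each $O_r$ is a singleton.

**Variables and registers.** We use *cells* $c_1,\dots,c_m$ with domain $\Gamma$, and *buffers* $b_1,\dots,b_{m-1}$ with domain
$$\{\bot\}\cup\bigcup_rY_r,\qquad\text{where }Y_r=\{(r,\gamma)\mid\gamma\in O_r\}.$$
Each of these variables $X$ is stored in two *registers* $X^1$ and $X^2$, both with the domain of $X$. An assignment of values to the registers is *coherent* if the two registers of every variable agree.

**Tests.** A *test* $t$ specifies a set $D_t(\rho)$ of allowed values for each register $\rho$. This set is a singleton, one of the sets $Y_r$, or (by default) the whole domain. Any two such sets are nested or disjoint. The test is *true* at an assignment $x$ if $x(\rho)\in D_t(\rho)$ for all $\rho$. It *constrains* $\rho$ if $D_t(\rho)$ is not the whole domain. Different tests may specify the same sets.

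A test *reads* $X=a$ if it requires $X^1=a$ and leaves $X^2$ unconstrained. It *writes* $X\in D$ if it requires both registers of $X$ to lie in $D$. We use four kinds of tests.

- **Commands.** For each $1\le i<m$, each rule $r$ and each $\gamma\in O_r$:
  - $\mathsf{load}(i,r)$ reads $c_ic_{i+1}=\alpha_r$, reads $b_{i-1}=\bot$ and $b_{i+1}=\bot$ where these buffers exist, and writes $b_i\in Y_r$;
  - $\mathsf{fire}(i,r,\gamma)$ reads $b_i=(r,\gamma)$ and writes $c_ic_{i+1}=\gamma$;
  - $\mathsf{clear}(i)$ writes $b_i=\bot$.
- **Alarms.** For each variable $X$ and each ordered pair of distinct values $a,a'$, there are eight tests requiring $X^1=a$ and $X^2=a'$.
- **Fuses.** For each variable, there are five tests that are always true.
- **Value tests.** For each register $\rho$ and value $a$, there are $M$ tests requiring $\rho=a$. The constant $M$ exceeds the number of commands and alarms constraining any one register.

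**The graph.** Let $B_X$ be the set of alarms and fuses of $X$. The vertices of $G$ are all the tests, together with a set $Z_X=\{z_t\mid t\in B_X\}$ of *selectors* for each variable $X$. The edges are as follows:

- tests $t$ and $t'$ are adjacent iff $D_t(\rho)\cap D_{t'}(\rho)=\emptyset$ for some $\rho$;
- each $Z_X$ is a clique;
- each $z_t\in Z_X$ is adjacent to every member of $B_X\setminus\{t\}$.

Give index $i$ to the commands with first parameter $i$, and to all other vertices that belong to $c_i$ or $b_i$. Each index has a bounded number of vertices, and the indices of adjacent vertices differ by at most two. So $G$ has $\Theta(m)$ vertices, and its bandwidth is bounded in terms of the machine alone.

### 5.3 Answers to Requests

A *mode* $\mu$ assigns to each variable $X$ either the value *intact* or a member of $B_X$. For an assignment $x$, let $S(x,\mu)$ consist of:

- the commands and value tests that are true at $x$;
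- for each intact $X$, the members of $B_X$ that are true at $x$;
- for each $X$ with $\mu(X)=t\in B_X$, the selector $z_t$, and also $t$ if it is true at $x$.

**Lemma 4.** *The stable extensions of $G$ are exactly the sets $S(x,\mu)$.*

*Proof.* Each $S(x,\mu)$ is independent. A false test is adjacent to a true value test. A true test that is missing is adjacent to the chosen selector of its variable. A missing selector is adjacent to the chosen selector or, if its variable is intact, to an accepted fuse. So $S(x,\mu)$ is stable.

Conversely, let $S$ be stable. For each register $\rho$, the sets $D_t(\rho)$ of the tests $t\in S$ intersect pairwise. They therefore form a chain, and we can choose $x(\rho)$ in all of them. The set $S$ contains at most one selector from each $Z_X$. Put $\mu(X)=t$ if this selector is $z_t$, and let $X$ be intact if there is none. Then $S\subseteq S(x,\mu)$, and maximality gives equality. ∎

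Call a stable extension *blown* if it contains a selector.

**Lemma 5.** *Every answer to a request at a blown extension is blown.*

*Proof.* Let $S$ contain $z_t\in Z_X$. Suppose that $S'=S(y,\nu)$ answers the request $g$ at $S$, and that $X$ is intact in $\nu$. Then $g\notin Z_X$. Form $S''$ from $S'$ by changing the mode of $X$ to $g$ if $g\in B_X$, and to $t$ otherwise. The extension $S''$ contains $g$ and agrees with $S'$ outside $B_X\cup Z_X$.

Inside $B_X\cup Z_X$, each of $S$ and $S''$ has at most two members, so they differ in at most four vertices. In contrast, $S$ and $S'$ differ there in $z_t$ and in at least four fuses. Hence $S''$ is strictly closer to $S$, a contradiction. ∎

**Lemma 6.** *Suppose that $S(y,\nu)$ answers a request for a test $g$ at $S(x,\mu)$. If $x(\rho)\in D_g(\rho)$, then $y(\rho)=x(\rho)$.*

*Proof.* Otherwise, obtain $y'$ from $y$ by resetting $\rho$ to $x(\rho)$. The test $g$ stays true, so $g\in S(y',\nu)$. The reset removes $2M$ value tests from the symmetric difference with $S(x,\mu)$. It affects fewer than $M$ other vertices, namely commands and alarms that constrain $\rho$. So $S(y',\nu)$ is strictly closer, a contradiction. ∎

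For a coherent assignment $x$, let $S(x)$ be the extension in which all variables are intact. We call these extensions *clean*. A command is *enabled* at $x$ if its read conditions hold. To *execute* it is to give each written variable an allowed value, the same in both registers, and to change nothing else. Only a $\mathsf{load}$ command can have several results.

**Lemma 7.** *Let $S(x)$ be clean and let $g\notin S(x)$.*

1. *If $g$ is an enabled command, the answers to the request $g$ are exactly the clean extensions $S(y)$ where $y$ results from executing $g$.*
2. *Otherwise, every answer is blown.*

*Proof.* (1) Let $\mathcal Y$ be the set of assignments that make $g$ true and agree with $x$ outside the variables written by $g$. By Lemma 6, every answer has its assignment in $\mathcal Y$. Conversely, $S(y,\nu)$ contains $g$ for every $y\in\mathcal Y$ and every mode $\nu$.

We claim that commands and value tests contribute the same amount to the distance from $S(x)$ for all $y\in\mathcal Y$. For $\mathsf{fire}$ and $\mathsf{clear}$, the set $\mathcal Y$ is a singleton.

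Let $g=\mathsf{load}(i,r)$. Since $g$ is enabled but false, the value of $b_i$ in $x$ is outside $Y_r$. Each $y\in\mathcal Y$ therefore changes exactly two registers, and so changes exactly $4M$ value tests. No $\mathsf{load}$ or $\mathsf{clear}$ command distinguishes between members of $Y_r$. The only other commands constraining a register of $b_i$ are those of the form $\mathsf{fire}(i,r',\gamma)$, and these are false throughout $\mathcal Y$. Indeed, for $r'\ne r$ the read condition fails, and for $r'=r$ the cells hold $\alpha_r\neq\gamma$. This proves the claim.

The remaining vertices lie in the sets $B_X\cup Z_X$. They contribute zero to the distance exactly when $y$ is coherent and all variables are intact. The coherent members of $\mathcal Y$ are the results of executing $g$, so (1) follows.

(2) The statement is immediate if $g$ is a selector. All fuses belong to $S(x)$. So we may assume that $g$ is an alarm, a value test, or a command with a failing read condition.

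Let $S(y,\nu)$ be an answer. Then some variable $X$ has $y(X^1)\ne y(X^2)$. If $g$ is an alarm, this holds for its own variable. In the other two cases, $g$ forces one register of some variable to change and leaves the other unconstrained. By Lemma 6, the other register keeps its value.

Suppose that $X$ is intact in $\nu$. Inside $B_X\cup Z_X$, the answer then differs from $S(x)$ in eight alarms. Change the mode of $X$ to $g$ if $g\in B_X$, and to a fuse otherwise. The new extension still contains $g$, and nothing changes outside $B_X\cup Z_X$. Inside, it differs from $S(x)$ in at most seven vertices: five fuses, one selector and one alarm. This contradicts minimality. ∎

### 5.4 Proof of Theorems 3 and 4

Membership is Proposition 1. For the lower bounds, we name two kinds of clean extension, in which the cells hold a configuration $\omega$.

- In $[\omega]$, all buffers hold $\bot$.
- In $[\omega;i,r,\gamma]$, the buffer $b_i$ holds $(r,\gamma)$, all other buffers hold $\bot$, and $\omega_i\omega_{i+1}\in\{\alpha_r,\gamma\}$.

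The initial extension is $[\omega^{\mathrm{init}}]$ and the target is $[\omega^{\mathrm{acc}}]$. By Lemma 7, the following table lists all requests at these extensions whose answers are not blown.

| Extension | Request | Answers |
|---|---|---|
| $[\omega]$ | $\mathsf{load}(i,r)$ with $\omega_i\omega_{i+1}=\alpha_r$ | $[\omega;i,r,\gamma]$ for $\gamma\in O_r$ |
| $[\omega;i,r,\gamma]$ | $\mathsf{load}(i,r')$ with $r'\ne r$ and $\omega_i\omega_{i+1}=\alpha_{r'}$ | $[\omega;i,r',\gamma']$ for $\gamma'\in O_{r'}$ |
| $[\omega;i,r,\gamma]$ | $\mathsf{fire}(i,r,\gamma)$ with $\omega_i\omega_{i+1}=\alpha_r$ | $[\omega[i\leftarrow\gamma];i,r,\gamma]$ |
| $[\omega;i,r,\gamma]$ | $\mathsf{clear}(i)$ | $[\omega]$ |

To check that no $\mathsf{load}$ is missing, note that in $[\omega;i,r,\gamma]$ the head is at position $i$ or $i+1$. An enabled $\mathsf{load}(j,r')$ must read the head symbol, so $|j-i|\le1$. For $j=i\pm1$, its condition $b_i=\bot$ fails.

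*If the machine accepts, the target is forceable by requests.* We use induction on the definition of winning configurations. At $[\omega]$ with $\omega\ne\omega^{\mathrm{acc}}$, let $i$ and $r$ witness that $\omega$ is winning. The user requests $\mathsf{load}(i,r)$. Whichever $\gamma$ the system picks, she continues with $\mathsf{fire}(i,r,\gamma)$ and $\mathsf{clear}(i)$. This leads to $[\omega[i\leftarrow\gamma]]$, where the induction hypothesis applies.

*If the machine rejects, the target is not forceable by requests.* The system keeps the current extension in one of three forms:

- blown;
- $[\omega]$, where $\omega$ is not winning;
- $[\omega;i,r,\gamma]$, where neither $\omega$ nor $\omega[i\leftarrow\gamma]$ is winning.

Blown extensions stay blown by Lemma 5, and requests outside the table lead to blown extensions. The last two rows of the table preserve the invariant. In the first two rows, $\omega$ is not winning, so the rule has an outcome that is not winning, and the system chooses it. The target has none of the three forms.

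Now take a fixed alternating polynomial-space machine for an EXPTIME-complete language, and pass from $G$ to $G^\circ$ using Lemma 3, with $f$ and $h$ constantly 1. This is a polynomial-time reduction to $\mathsf{CF\text{-}FO}^\sigma$. The AF is symmetric, bipartite and of bounded bandwidth, and both labellings are stable.

If the machine is deterministic, every request in the table has exactly one answer. On a rejected input the invariant then holds along *every* dialogue of requests, so the target is not even reachable. A fixed machine for a PSPACE-complete language, together with Lemma 3, proves the first item of Theorem 4. This implies PSPACE-hardness of $\mathsf{CF\text{-}RE}^\sigma$ and completes Theorem 3.

Finally, take a deterministic machine that runs a binary counter on its $m$ cells and accepts after $2^{\Omega(m)}$ steps. A dialogue of requests that reaches the target is never blown. By the table, each of its rounds advances the configuration by at most one machine step. Lemma 3 transfers this lower bound to $G^\circ$, which has $\Theta(m)$ arguments. Only three fixed machines were used, so one constant bounds all the bandwidths. ∎

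Individual rounds are easy on these instances. By the proof of Lemma 3, every round of every dialogue from the initial labelling changes a bounded number of labels. All its possible answers can therefore be listed in polynomial time.

## 6 Discussion

We examine the hypotheses of the positive results, and two variants of Definition 1.

**Relaxing the condition on cycles.** Theorem 1 assumes that two arguments have at most one common attacker. It fails if two common attackers are allowed. With four dishes and four wines, the AF of Example 1 is the cube graph. Every other stable extension is then at distance four from a pairing, so the system can always answer with a pairing.

Excluding only *induced* 4-cycles is also insufficient. Add mutual attacks between all wines in Example 1. The graph becomes a clique together with an independent set, so it has no induced 4-cycle. The set of all dishes remains stable and unreachable from the pairings.

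**Complete semantics.** Theorem 2 needs the absence of triangles. In a symmetric triangle, the stable labellings are at distance two from each other and at distance three from the all-undecided labelling. The latter is therefore unreachable from them.

Theorem 2 also cannot be strengthened to forcing. A single mutual attack has three complete labellings, and any two of them differ on both arguments. The system can alternate between the two that are not the target.

**Dropping symmetry.** For general AFs, large girth does not help.

**Proposition 2.** *For every fixed $\ell\ge1$, both completeness results of Theorem 3 hold for AFs without mutual attacks or self-attacks whose underlying graph is bipartite, has girth greater than $\ell$, and has bandwidth bounded in terms of $\ell$.*

*Proof.* Start from a hard instance of Theorem 3, of maximum degree $d$. Replace each attack $(a,b)$ by a directed path with $2\ell$ new inner arguments, and say that $a$ *owns* them. Add further arguments owned by $a$, attacked only by $a$ and attacking nothing, until $a$ owns exactly $2\ell d$ arguments.

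In a complete labelling, an argument with a single attacker has that attacker's label with $\mathbf{in}$ and $\mathbf{out}$ exchanged. In particular, the last inner argument of each path has the label of its owner. So restriction to the old arguments is a bijection between complete labellings.

This bijection preserves stability. Stable labellings exist, so it also preserves semi-stability. For complete labellings, inclusion of extensions means that all decided labels are retained. The bijection preserves this order in both directions, and hence preserves preferred labellings.

An owned argument changes its label exactly when its owner does. Thus all distances are multiplied by $2\ell d+1$, and objecting to an owned argument is equivalent to objecting to its owner. Dialogues and strategies in the two AFs correspond.

The new paths have odd length, so the graph stays bipartite, and every cycle has length at least $4\ell+2$. Listing owned arguments next to their owners keeps the bandwidth bounded. ∎

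**Other distances and criteria.** Alfano et al. [2024] also propose a distance that charges 2 for a change between $\mathbf{in}$ and $\mathbf{out}$, and 1 for any other change. They further consider forbidding the goal to become undecided. Theorems 3 and 4 hold for both variants. The first doubles all distances between regular labellings and decreases no distance, so it suffices to double $W$ in Lemma 3. The second discards only non-regular candidates.

## 7 Related Work

Counterfactual labellings and the restaurant scenario are due to Alfano et al. [2024]. An earlier relative of a single round is the Adjust problem of Kim, Ordyniak and Szeider [2014], which asks for a nearby extension that changes the membership of one argument. They study its parameterized complexity. Fichte et al. [2026] study the diversity of extensions. Sakama [2014] and Liu, Shao and Liao [2026] define counterfactuals by modifying, or intervening on, the framework. Navigation by facets [Fichte et al. 2022; 2025] narrows a set of solutions by accumulating constraints, whereas a dialogue moves between solutions and retains only the latest. Huang and Grote [2026] discuss repeated, user-initiated counterfactual queries as a means of contesting decisions. We know of no earlier study of reachability under iterated counterfactuals in argumentation.

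The closest conceptual precedent is the *unreachability problem* in critiquing-based recommender systems [McSherry and Aha 2007]. It has been analysed through critique graphs, whose nodes are the products of a catalogue [Hadzic and O'Sullivan 2008; Genc and O'Sullivan 2016]. The phenomenon in Example 1 is thus known in that setting. Here the catalogue is implicit and can be exponentially large, and our results relate its navigability to the attack graph. A round can also be viewed as a cardinality-minimal update of one model by a literal, in the style of Forbus [1989].

Technically, the closest area is combinatorial reconfiguration. Sliding tokens between independent sets is PSPACE-complete [Hearn and Demaine 2005], also on bipartite graphs [Lokshtanov and Mouawad 2019] and on graphs of bounded bandwidth [Wrochna 2018]. From Wrochna we take the idea of laying out a fixed machine, written as two-symbol rewriting rules, along a path. Censor-Hillel and Rabie [2019] reconfigure maximal independent sets through intermediate sets that need not be maximal. In these problems an illegal move is simply unavailable, and legal moves are reversible. In our setting every request must be granted and moves can be irreversible, which is the reason for Lemmas 5–7.

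Classical acceptance is tractable on symmetric AFs [Coste-Marquis et al. 2005], on bipartite AFs, and on AFs of bounded treewidth (see [Dunne 2007]). Theorem 3 holds in the intersection of these three classes.

## 8 Conclusions and Future Work

Answering every objection with a minimal change does not guarantee that a user can obtain the solution she wants. For symmetric AFs under stable, preferred and semi-stable semantics, girth five guarantees success within $n$ rounds. At girth four the problem already has its full complexity: PSPACE-complete when ties favour the user, and EXPTIME-complete when they are broken against her.

Under complete semantics, two cases remain open for symmetric AFs of girth at least five: reachability from a labelling that is not stable, and the complexity of forcing. It would also be interesting to study dialogues with a fixed number of simultaneous goals, dialogues that include semifactual queries, and the complexity for users who may object only to labels that differ from their target.
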